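\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,enumitem,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}[section]
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\setlist{nosep}
\newcommand{\quantifierbox}[1]{\par\medskip\noindent\fbox{\begin{minipage}{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}\textbf{Quantifiers.} #1\end{minipage}}\par\medskip}

\title{Two knapsack hulls from one item set:\\ how hard is it to decide realizability?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

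\begin{abstract}
A knapsack instance with two capacities $R<D$ has two concave hulls of best value against item count. Chaudhary and Khandelwal showed that deciding whether a prescribed pair of hulls comes from some instance is in $\Sigma_2^p$, and asked whether the problem is in NP, NP-hard or $\Sigma_2^p$-hard. We prove that it is $\Sigma_2^p$-complete, and that it is NP-hard even when the hulls are written in unary. Both lower bounds hold with or without a cardinality cap, for pairs that satisfy exchange closure, and with all slopes within a factor $1+\varepsilon$ of one another. Unless $\mathrm{NP}=\mathrm{coNP}$, the known characterizations for terminal count at most three therefore have no general counterpart that can be verified in polynomial time. The main tool is a family of pairs that fixes, in every realization, the value of each item used at a vertex of the smaller hull. The same family shows unconditionally that exchange closure remains insufficient when the general exchange rule is added.
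\end{abstract}

\section{Introduction}\label{sec:intro}
How hard is it to tell whether two prescribed value--cardinality hulls belong to one set of knapsack items at two capacities? The input is only a pair of concave sequences, $H_w$ for the larger capacity $D$ and $H_r$ for the remainder capacity $R$. The items, their values, their sizes and both capacities are unknown. Chaudhary and Khandelwal introduced this problem and placed it in $\Sigma_2^p$: one guesses a small instance and checks all of its subsets \cite[Theorem~6.3]{CK1}. They left membership in NP, NP-hardness and $\Sigma_2^p$-hardness open \cite[Question~7.3]{CK1}.

The difficulty, as they point out, is that a reduction has to control every realization. A hull prescribes only the total value of an optimal set. Different vertices may be attained by unrelated sets, so the slopes need not be values of items at all. We first construct pairs for which this freedom disappears. What remains is a discrete choice of items to omit at each vertex, followed by the question whether common sizes exist. The choice supplies an existential quantifier, and the existence of sizes supplies a universal one.

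\par\medskip
\noindent\textbf{Contributions.}\par\smallskip
\noindent\textbf{Completeness.} Hull-pair realizability is $\Sigma_2^p$-complete under the explicit encoding (Theorem~\ref{thm:sigma}).
\par\smallskip
\noindent\textbf{Small numbers.} The problem is strongly NP-hard (Theorem~\ref{thm:strong}).
\par\smallskip
\noindent\textbf{Rigidity and completion.} For an explicit family of pairs, all sets attaining remainder vertices are drawn from one list of items with known values (Lemma~\ref{lem:rigid}). This gives one necessary and one sufficient condition in terms of subset sums (Propositions~\ref{prop:necessary} and~\ref{prop:complete}).
\par\smallskip
\noindent\textbf{Exchanges.} The hard pairs admit set families closed under the general exchange rule. So does one explicit unrealizable pair (Proposition~\ref{prop:exchange}, Corollary~\ref{cor:exchange}).
\par\smallskip
\noindent\textbf{Restrictions and consequences.} Hardness persists for nearly equal slopes and under caps. Unless $\mathrm{NP}=\mathrm{coNP}$, it excludes short certificates, compact mixed-integer formulations and complete size grids of polynomial length (Corollaries~\ref{cor:restricted}--\ref{cor:consequences}).

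\subsection{Relation to prior work}\label{sec:related}
The first version of the paper of Chaudhary and Khandelwal \cite{CK1} gives a necessary condition, exchange closure (EC), and characterizes the realizable pairs whose larger hull ends at count at most two. The revised version \cite{CK2} proves that EC is exact at terminal count three and insufficient from four on. It keeps the $\Sigma_2^p$ upper bound and the polynomial algorithm for fixed terminal counts. It lists as open whether a more general exchange makes EC sufficient, and whether realizability is in NP \cite[Problems~1 and~2]{CK2}. We know of no earlier hardness result for the problem.

The closest technique is in a later paper of the same authors, on the size of a common first slope that makes a pair realizable \cite{CK3}. Their lower bounds use hulls that tie at a vertex, after which the larger hull has a long linear run. The tie forces every sufficiently valuable item of size at most $D-R$ into one remainder attaining set \cite[Lemma~3.1(a)]{CK3}. Step~(B) of Lemma~\ref{lem:rigid} begins with that observation. We combine it with a forced lower bound on $D/R$ and with a second linear run, and so determine an arbitrarily long list of values exactly.

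Our obstruction to sizes is a two-set case of the balanced trade of \cite[Lemma~5.1]{CK1}, which descends from the trading condition for weighted games \cite{TZ}. The item $u^*$ in Section~\ref{sec:complete} plays the role of the exclusive long items in \cite[Theorem~4.2]{CK1}.

Other inverse knapsack problems start from a given instance and adjust its profits \cite{RFS}. Completeness for $\Sigma_2^p$ is known for bilevel knapsack problems \cite{CCLW}, for broad classes of min--max problems \cite{GW}, and for partial inverse problems \cite{PI}. In those problems the feasible sets are specified by the input, so a reduction can write its numbers into them directly. Here the input contains no items. We reduce from the quantified subset-sum problem of Berman, Karpinski, Larmore, Plandowski and Rytter \cite{BKLPR}.

\paragraph{What is not claimed.}
The $\Sigma_2^p$ lower bound uses binary numbers; for unary input we prove only NP-hardness. Both terminal counts grow in our reductions. We do not decide whether the general exchange rule is sufficient at terminal count four.

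\section{Setting and attaining sets}\label{sec:setting}
We follow the notation of \cite{CK1}. An instance has finitely many items with rational values $a_i\ge0$ and positive sizes $d_i$, and capacities $0\le R<D$. We allow rational sizes and capacities, since a common scaling makes them integers. A set $S$ has value $G(S)=\sum_{i\in S}a_i$ and size $d(S)=\sum_{i\in S}d_i$. It \emph{fits} a capacity if its size is at most that capacity. An item is \emph{short} if it fits $R$ and \emph{long} otherwise.

A \emph{target} is a pair of strictly increasing concave rational sequences $H_w$ on $\{0,\dots,b_w\}$ and $H_r$ on $\{0,\dots,b_r\}$, both starting at zero. The slopes and flat extensions are
\[
 h_n=H_w(n)-H_w(n-1),\qquad \rho_m=H_r(m)-H_r(m-1),\qquad
 \bar H_\alpha(k)=H_\alpha(\min\{k,b_\alpha\}),
\]
where $\alpha\in\{w,r\}$. The \emph{vertices} of a hull are its terminal count and the positive counts at which its slope changes. A set $S$ \emph{obeys} $\bar H_\alpha$ if $G(S)\le\bar H_\alpha(|S|)$. An instance \emph{realizes} the target if
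\begin{enumerate}[label=(\roman*)]
\item every set that fits $D$ obeys $\bar H_w$, and every set that fits $R$ obeys $\bar H_r$;
\item each $w$-vertex $n$ has an \emph{attaining set}, that is, an $n$-set of value $H_w(n)$ that fits $D$, and each $r$-vertex $m$ has an attaining $m$-set of value $H_r(m)$ that fits $R$.
\end{enumerate}
This says exactly that $H_w$ and $H_r$ are the increasing concave hulls of best value against count at the two capacities \cite[Section~2]{CK1}. Under a \emph{cap} $K$, only sets of at most $K$ items are admitted at $D$, and only sets of at most $K-1$ items at $R$. The \emph{explicit encoding} lists all entries of both sequences in binary.

Deleting one member of an attaining set leaves a set that still fits, and hence obeys its bound. Therefore
\begin{equation}\label{eq:member}
 a_i\ge h_n\ \text{ in a set attaining the $w$-vertex $n$},\qquad
 a_i\ge\rho_m\ \text{ in a set attaining the $r$-vertex $m$}.
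\end{equation}
Table~\ref{tab:notation} lists the symbols introduced in the next section.

\begin{table}[htbp]
\centering\small
\caption{Notation for a pattern and its target.}\label{tab:notation}
\begin{tabular}{@{}lp{11cm}@{}}\toprule
Symbol & Meaning\\\midrule
$\lambda_i$, $s_i$ & Weight and offset of an element: the coarse and fine parts of its value.\\
$\kappa(Q)$ & Gain in count when $Q$ is replaced by $\lambda(Q)$ other items.\\
$\varphi$, $\mu$, $J$ & Concave sequence shaping the end of $H_r$, its maximum, and its length.\\
$P$, $b$ & Elements whose values are the common initial slopes, and their number.\\
$\gamma$, $\delta$ & Base value and coarse unit.\\
$\tau$, $M$; $\sigma$, $N$ & Slope and length of the middle run and of the final run of $H_w$.\\\bottomrule
\end{tabular}
\end{table}

\section{Rigid targets and necessity}\label{sec:rigid}
Both reductions pass through one intermediate object, which records subset-sum data and a concave sequence.

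\subsection{The target of a pattern}
\begin{definition}[Pattern]\label{def:pattern}
A pattern consists of an integer $J\ge2$, a concave sequence $\varphi(0),\dots,\varphi(J-1)$ of nonnegative integers with $\varphi(0)=0$, and a finite set $I$ whose elements have weights $\lambda_i\in\{2,\dots,J\}$ and offsets $s_i\in\mathbb Z$. For a set $Q$ of elements write
\[
 \lambda(Q)=\sum_{i\in Q}\lambda_i,\qquad s(Q)=\sum_{i\in Q}s_i,\qquad \kappa(Q)=\lambda(Q)-|Q|.
\]
A \emph{bend} is a $k\in\{1,\dots,J-2\}$ with $2\varphi(k)>\varphi(k-1)+\varphi(k+1)$. A \emph{candidate} at the bend $k$ is a set $Q\subseteq I$ with $\kappa(Q)=k$ and $s(Q)=\varphi(k)$.
\end{definition}

Given a pattern, add an element $\omega$ with $\lambda_\omega=J$ and $s_\omega=\varphi(J-1)$. Put
\[
 P=I\cup\{\omega\},\qquad b=|P|,\qquad \mu=\max_k\varphi(k),\qquad \delta=\mu+2+\sum_{i\in P}|s_i|.
\]
Choose any integer $\gamma\ge(J+7)\delta$; unless stated otherwise we take equality. Define the integers
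\[
 a_i=\gamma+\lambda_i\delta-s_i\quad(i\in P),\qquad \tau=\gamma+\delta,\qquad \sigma=\gamma-3\delta,
\]
\[
 M=J+2,\qquad N=(2M+1)(2b+2J+1).
\]
Let $p_1\ge\dots\ge p_b$ list the numbers $a_i$, $i\in P$. The \emph{target of the pattern} has slopes
\begin{equation}\label{eq:target}
\begin{aligned}
 h&=\bigl(p_1,\dots,p_b,\ \underbrace{\tau,\dots,\tau}_{M},\ \underbrace{\sigma,\dots,\sigma}_{N}\bigr),\\
 \rho&=\bigl(p_1,\dots,p_b,\ \tau-\tfrac12,\ \gamma+\varphi(1)-\varphi(0),\ \dots,\ \gamma+\varphi(J-1)-\varphi(J-2)\bigr).
\end{aligned}
\end{equation}
Thus $b_w=b+M+N$ and $b_r=b+J$. Every offset and every slope of $\varphi$ has absolute value at most $\delta-2$, and $\gamma+(J+1)\delta\le2\sigma$. Hence
\begin{equation}\label{eq:order}
 0<\sigma<\gamma-\delta<\rho_{b_r}\le\rho_{b+2}<\rho_{b+1}<\tau<p_b\le p_1<\gamma+(J+1)\delta\le2\sigma.
\end{equation}
Both lists in \eqref{eq:target} are therefore positive and nonincreasing. From count $b$ on, the $w$-vertices are $b$, $b+M$ and $b_w$. The $r$-vertices in that range are $b$, $b+1$, $b_r$ and the counts $b+1+k$ with $k$ a bend. Moreover
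\begin{equation}\label{eq:tail}
 H_r(b+1+k)=H_r(b+1)+k\gamma+\varphi(k)\qquad(0\le k\le J-1).
\end{equation}

Regard the elements of $P$ as items of values $a_i$. For $Q\subseteq P$ and $j\ge0$, a set has \emph{type $(Q,j)$} if it consists of $P\setminus Q$, one item worth $\tau-\frac12$, and $j$ items worth $\tau$. With $k=j-|Q|$, such a set has count $b+1+k$ and value
\begin{equation}\label{eq:type}
 H_r(b+1)+k\gamma+\Delta(Q,j),\qquad\text{where }\Delta(Q,j)=\delta\bigl(j-\lambda(Q)\bigr)+s(Q).
\end{equation}

\subsection{Every realization has the same remainder values}
The three parts of $h$ do different jobs. The final run makes $D$ much larger than $R$. The common initial slopes then become item values. The middle run leaves room for only one further item in the remainder attaining sets, and the half-integer slope of $H_r$ fixes its value.

\begin{lemma}[Rigidity]\label{lem:rigid}
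Consider any realization of the target of a pattern, uncapped or with a cap $K\ge b_w$. The elements $i\in P$ can be identified with distinct items of values $a_i$ so that every attaining set at an $r$-vertex $m\ge b+1$ has type $(Q,j)$ for some $Q\subseteq P$ and $j\ge0$.
\end{lemma}
\begin{proof}
We bound the ratio of the capacities and then identify the items in three groups. Each set tested below at $D$ has at most $b_w$ items, and each set tested at $R$ has fewer than $b_w$. A cap $K\ge b_w$ therefore changes nothing.

\medskip\noindent\textbf{(A) The capacities are far apart.} By \eqref{eq:member}, every member of a set attaining $b_w$ is worth at least $\sigma$. By \eqref{eq:order}, $H_r(b_r)<2\sigma b_r$, so no $2b_r+1$ of these members fit $R$ together. There are more than $N=(2M+1)(2b_r+1)$ members. They include $2M+1$ disjoint groups of size greater than $R$, so
\begin{equation}\label{eq:ratio}
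 D>(2M+1)R.
\end{equation}

\medskip\noindent\textbf{(B) The common slopes are item values.} Let $Z_b$ attain the $r$-vertex $b$. An item $y\notin Z_b$ of size at most $D-R$ fits $D$ together with $Z_b$. Since $H_w(b+1)-H_r(b)=\tau$,
\begin{equation}\label{eq:outside}
 y\notin Z_b\ \text{ and }\ d_y\le D-R\quad\Longrightarrow\quad a_y\le\tau.
\end{equation}
By \eqref{eq:ratio}, this applies to every short item outside $Z_b$. A set attaining an $r$-vertex $m\le b$ consists of short items worth at least $p_m>\tau$, so it lies in $Z_b$.

For $0\le m\le b$, let $F(m)$ be the value of the $m$ most valuable members of $Z_b$. Then $F\le H_r$, because these sets fit $R$. By the preceding paragraph, equality holds at every $r$-vertex $m\le b$, and it also holds at zero. Since $F$ is concave and $H_r$ is affine between these counts, $F=H_r$ on $\{0,\dots,b\}$. The values in $Z_b$ are thus $p_1,\dots,p_b$. We identify $Z_b$ with $P$ by any value-preserving bijection.

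\medskip\noindent\textbf{(C) The middle run consists of equal items.} Let $X$ attain the $w$-vertex $b+M$. If one member had size greater than $D-R$, the others would fit $R$. This would give
\[
 G(X)\le h_1+H_r(b_r)<2\tau+G(P)+J\tau=H_w(b+M),
\]
a contradiction. So \eqref{eq:outside} applies to all of $X\setminus P$. From $|X|=b+M$ and $G(X)=G(P)+M\tau$ we get
\[
 \sum_{i\in X}(a_i-\tau)=\sum_{i\in P}(a_i-\tau).
\]
The terms are positive on $P$ and nonpositive on $X\setminus P$. Hence $P\subseteq X$, and $U=X\setminus P$ consists of $M$ items worth exactly $\tau$.

\medskip\noindent\textbf{(D) At most one further item is used.} Let $x$ be a member of $U$ of largest size, and let $f=D-d(X)+d_x$ be the space left by $X\setminus\{x\}$. By \eqref{eq:ratio},
\[
 Mf\ge D-d(X)+d(U)=D-d(P)\ge D-R>2MR.
\]
Any two distinct short items $y,y'\notin X$ therefore fit $D$ together with $X\setminus\{x\}$. The resulting set has count $b+M+1$, so
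\[
 a_y+a_{y'}\le\tau+\sigma=2(\gamma-\delta).
\]
By \eqref{eq:member} and \eqref{eq:order}, each member of a remainder attaining set is worth more than $\gamma-\delta$. The union of all remainder attaining sets thus contains at most one item outside $X$.

\medskip\noindent\textbf{(E) The value of that item is fixed.} The values in $X$ are integers, whereas $H_r(m)\in\mathbb Z+\frac12$ for $m\ge b+1$. So the outside item $e$ exists and belongs to every attaining set at every $r$-vertex $m\ge b+1$. At the vertex $b+1$, the other $b$ members have an integer total of at most $H_r(b)$. Thus $a_e-(\tau-\frac12)$ is a nonnegative integer. Since $a_e\le\tau$ by \eqref{eq:outside}, we have $a_e=\tau-\frac12$. Each attaining set in question consists of $e$, some members of $P$ and some members of $U$, as claimed.
\end{proof}

\subsection{Trades between candidates}
With the values fixed, an equality of subset sums can make two attaining sets incompatible with common sizes.

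\begin{definition}[Clash]\label{def:clash}
Let $Q$ and $Q'$ be candidates at bends $k$ and $k'$ with $\varphi(k-1)<\varphi(k)$ and $\varphi(k'+1)<\varphi(k')$. They \emph{clash} if there are $T\subseteq Q\setminus Q'$ and $T'\subseteq Q'\setminus Q$ with
\[
 \lambda(T)=\lambda(T'),\qquad s(T)=s(T'),\qquad |T|<|T'|.
\]
\end{definition}

\begin{proposition}[Necessity]\label{prop:necessary}
If the target of a pattern is realizable, uncapped or with a cap $K\ge b_w$, then one can choose a candidate at every bend so that no two chosen candidates clash.
\end{proposition}
\begin{proof}
We read the candidates from attaining sets and turn a clash into a balanced trade. For each bend $k$, choose a set attaining the $r$-vertex $b+1+k$. By Lemma~\ref{lem:rigid} it has a type $(Q,j)$, with $j-|Q|=k$. Comparing \eqref{eq:tail} with \eqref{eq:type} gives
\[
 \delta\bigl(j-\lambda(Q)\bigr)=\varphi(k)-s(Q).
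\]
The right side has absolute value less than $\delta$, so both sides vanish. Hence $\kappa(Q)=k$ and $s(Q)=\varphi(k)$. Every element contributes positively to $\kappa$, and $\omega$ contributes $J-1>k$. So $\omega\notin Q$, and $Q$ is a candidate.

Suppose the chosen candidates $Q$ and $Q'$ clash. Let $Z$ and $Z'$ be their attaining sets, of counts $m=b+1+k$ and $m'=b+1+k'$. Then $Z$ contains $T'$ and avoids $T$, while $Z'$ contains $T$ and avoids $T'$. Put $q=|T'|-|T|\ge1$. The two equalities in Definition~\ref{def:clash} give $G(T')-G(T)=q\gamma$. Consider
\[
 S=(Z\setminus T')\cup T,\qquad S'=(Z'\setminus T)\cup T'.
\]
The slopes of $\bar H_r$ up to count $m$ exceed $\gamma$, and those after count $m'$ are less than $\gamma$. Therefore
\[
 G(S)=H_r(m)-q\gamma>\bar H_r(m-q),\qquad G(S')=H_r(m')+q\gamma>\bar H_r(m'+q).
\]
The counts of $S$ and $S'$ are $m-q$ and $m'+q$. Both are at most $2b_r<b_w$, so the cap admits them. Neither set can fit $R$. However, $d(S)+d(S')=d(Z)+d(Z')\le2R$, a contradiction.
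\end{proof}

\begin{example}\label{ex:small}
Take $J=7$, $\varphi=(0,1,2,3,3,2,1)$, and four elements with (weight, offset) equal to $(4,3)$, $(3,0)$, $(2,1)$ and $(2,2)$. Then $\delta=12$. With $\gamma=200$, and with powers denoting repetition, the target has slopes
\begin{align*}
 h&=(283,245,236,223,222,\ 212^{9},\ 164^{475}),\\
 \rho&=(283,245,236,223,222,\ 211\tfrac12,\ 201^{3},\ 200,\ 199^{2}).
\end{align*}
The only candidate at the bend $3$ consists of the first element. The only candidate at the bend $4$ consists of the other three. They clash, since $(4,3)=(2,1)+(2,2)$. In terms of items, the sets attaining counts nine and ten could trade the values $223$ and $222$ for the value $245$, and both would then exceed $H_r$. The target is not realizable.
\end{example}

\section{Completion by common sizes}\label{sec:complete}
For the converse direction we use a single list of values for each pattern. Let $C$ consist of $P$, an item $e$ worth $\tau-\frac12$, and a set $U_0$ of $J$ items worth $\tau$. Add two more items $u$ and $u^*$ worth $\tau$, and put $E_0=C\cup\{u,u^*\}$. This set has $b+M+1$ items. Finally, let $E$ consist of $E_0$ and $N$ \emph{fillers}, each worth $\sigma+\frac1{2N}$. Define
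\[
 \mathcal D=\{S\subseteq E:u^*\notin S\}\ \cup\ \{S:S\subsetneq E_0\}.
\]

\begin{lemma}[Value bounds]\label{lem:values}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every member of $\mathcal D$ obeys $\bar H_w$. At each $w$-vertex, equality holds for $E_0\setminus\{e\}$ or for a set avoiding $u^*$.
\item Every subset of $C$ with at most $b$ items obeys $\bar H_r$. If $Z\subseteq C$ obeys $\bar H_r$, then so does every subset of $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
We compare sorted values with the slopes. The $b+M$ largest values in $E$ are $h_1,\dots,h_{b+M}$. So all sets of at most $b+M$ items obey $\bar H_w$, including the proper subsets of $E_0$. For $0\le j\le N$, the best set of $b+M+j$ items avoiding $u^*$ is worth
\[
 H_w(b+M+j)-\frac12+\frac j{2N}\le H_w(b+M+j).
\]
Equality holds for subsets of $P$ at the vertices up to $b$, for $E_0\setminus\{e\}$ at $b+M$, and for $E\setminus\{u^*\}$ at $b_w$. This proves (a).

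The $b$ largest values in $C$ are $\rho_1,\dots,\rho_b$, which gives the first claim in (b). Deleting an item from a subset of $C$ with more than $b$ items lowers its value by at least $\rho_{b+1}$ and its bound by at most $\rho_{b+1}$. The second claim follows by repeated deletion.
\end{proof}

An item that belongs to every attaining set from count $b+1$ on can be given negligible size. Only the other items, selected by the set $A$ below, can then take part in a trade.

\begin{proposition}[Completion]\label{prop:complete}
Suppose that some $A\subseteq I$ has the following properties:
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=3.5em]
\item at every bend there is a candidate $Q\subseteq A$ with $\lambda(Q)\le J$;
\item every $Q\subseteq A$ with $\lambda(Q)\le J$ satisfies $s(Q)\le\varphi(\kappa(Q))$ or $s(Q)>\mu$.
\end{enumerate}
Then the target of the pattern is realizable, uncapped and with every cap $K\ge b_w$.
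\end{proposition}
\begin{proof}
We assign sizes on $C$ to realize $H_r$, and then make the other items long. Put $A'=A\cup\{\omega\}$. Give each $i\in A'\cup U_0$ the positive integer size $a_i-\gamma$. The set $F=C\setminus(A'\cup U_0)$ contains $e$ and has at most $b$ items; give each of them size $1/(2b)$. Set
\[
 R=d(A')+\mu+\tfrac12.
\]
For $S\subseteq C$, put $Q=A'\setminus S$ and $j=|S\cap U_0|$. Then $d(S)=d(A')+\Delta(Q,j)+d(S\cap F)$. The last term lies in $[0,\frac12]$ and $\Delta(Q,j)$ is an integer, so
\begin{equation}\label{eq:fit}
 S\text{ fits }R\quad\Longleftrightarrow\quad\Delta(Q,j)\le\mu.
\end{equation}

\emph{Remainder bounds.} Let $S\subseteq C$ fit $R$. By \eqref{eq:fit}, $S\cup F$ also fits. By Lemma~\ref{lem:values}(b), we may assume that $F\subseteq S$ and $|S|\ge b+1$. Then $S$ has type $(Q,j)$ with $k=j-|Q|\ge0$.

If $j>\lambda(Q)$, then $\Delta(Q,j)\ge\delta+s(Q)>\mu$, contrary to \eqref{eq:fit}. So $j\le\lambda(Q)$. This excludes the case $j=J$, $Q=\varnothing$, and hence $k\le J-1$. By \eqref{eq:tail} and \eqref{eq:type}, it remains to show that $\Delta(Q,j)\le\varphi(k)$.

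If $j<\lambda(Q)$, then $\Delta(Q,j)\le s(Q)-\delta<0\le\varphi(k)$. If $j=\lambda(Q)$, then $\lambda(Q)\le J$, $k=\kappa(Q)$ and $\Delta(Q,j)=s(Q)\le\mu$. When $\omega\notin Q$, (C2) gives $s(Q)\le\varphi(k)$. When $\omega\in Q$, the weight bound forces $Q=\{\omega\}$, and $s(Q)=\varphi(J-1)=\varphi(k)$.

\emph{Remainder attainments.} The set $P\cup\{e\}$ fits $R$, and its subsets attain all vertices up to $b+1$. For a bend $k$, take $Q$ from (C1); for $k=J-1$, take $Q=\{\omega\}$. Since $\lambda(Q)\le J$, there is a subset of $C$ of type $(Q,\lambda(Q))$. It has $\Delta=\varphi(k)\le\mu$, so it fits $R$ and attains the vertex $b+1+k$.

\emph{The larger capacity.} Give $u$ size $R+1$, and put $B=E_0\setminus\{e,u^*\}$. Give each filler size $d(B)+1$, and set
\[
 D=d(E\setminus\{u^*\}),\qquad d_{u^*}=D-d(B).
\]
The items $u$, $u^*$ and the fillers are long, so $R<D$ and the remainder hull is unchanged. All sets avoiding $u^*$ fit $D$, and so does $B\cup\{u^*\}=E_0\setminus\{e\}$. If a set containing $u^*$ fits $D$, its other members have total size at most $d(B)$. It then contains no filler and is not all of $E_0$, so it belongs to $\mathcal D$. Lemma~\ref{lem:values}(a) shows that the larger hull is $H_w$.

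Since $b_r<b_w$, a cap $K\ge b_w$ admits all the attaining sets.
\end{proof}

\subsection{The general exchange does not detect a clash}
In any instance, a subset that does not fit $R$ may be replaced by a set that does, without losing feasibility at $D$. This is the general exchange of \cite[Lemma~3.1(c)]{CK2}. Exchange closure imposes two special cases of it on vertex attaining sets. The following condition imposes all cases on entire families.

\begin{definition}\label{def:consistent}
A target is \emph{exchange-consistent} if some finite set of items with nonnegative values carries downward-closed families $\mathcal R\subseteq\mathcal D$ with two properties. First, the members of $\mathcal D$ obey $\bar H_w$ and those of $\mathcal R$ obey $\bar H_r$, with equality for some member at every vertex. Second,
\[
 S\subseteq X\in\mathcal D,\quad S\notin\mathcal R,\quad Z\in\mathcal R
 \quad\Longrightarrow\quad (X\setminus S)\cup Z\in\mathcal D.
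\]
\end{definition}

Such a target satisfies EC \cite[Definition~3.2]{CK1}. Choose members $X_n\in\mathcal D$ and $Z_m\in\mathcal R$ with equality at the vertices. Declare a subset of $X_n$ to be $r$-feasible when it lies in $\mathcal R$, and use the actual intersections as overlaps. The first property gives (EC1)--(EC3). The second, with downward closure, gives (EC4) for $|S|=1$, (EC5) for $|S|=2$, and the general exchange for arbitrary $S$.

\begin{proposition}\label{prop:exchange}
If every bend of a pattern has a candidate of weight at most $J$, then its target is exchange-consistent.
\end{proposition}
\begin{proof}
We keep the items $E$ and the family $\mathcal D$ above, without sizes. Choose a subset of $C$ of type $(Q,\lambda(Q))$ for $Q=\varnothing$, for $Q=\{\omega\}$, and for one candidate $Q$ of weight at most $J$ at each bend. Let $\mathcal R$ consist of all subsets of the chosen sets. Equations \eqref{eq:tail}--\eqref{eq:type} and Lemma~\ref{lem:values} give the bounds and the vertex equalities.

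Let $S$, $X$ and $Z$ be as in Definition~\ref{def:consistent}, and put $Y=(X\setminus S)\cup Z$. If $u^*\notin Y$, then $Y\in\mathcal D$. Otherwise $u^*\in X$, so $X\subseteq E_0$ and $Y\subseteq E_0$. Since $\mathcal R$ is downward closed, some member of $S$ is outside $Z$, and therefore outside $Y$. Hence $Y\subsetneq E_0$ and $Y\in\mathcal D$.
\end{proof}

\begin{corollary}\label{cor:exchange}
Exchange closure together with the general exchange is not sufficient for realizability.
\end{corollary}
\begin{proof}
The target of Example~\ref{ex:small} is unrealizable, and its two candidates have weights $4$ and $7=J$.
\end{proof}

\section{Hardness}\label{sec:hard}
The target of a pattern has $O(J(b+J))$ entries. It can be written in time polynomial in $J$ and the binary length of the pattern. We therefore keep the weights small and put any large numbers in the offsets. Doubling all values makes the target integral and does not affect realizability.

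\subsection{The second level of the polynomial hierarchy}
The following problem, \emph{quantified subset sum}, is $\Sigma_2^p$-complete \cite{BKLPR}. Given $\alpha\in\mathbb Z^n$, $\beta\in\mathbb Z^{n'}$ and $\theta\in\mathbb Z$ in binary, decide whether
\begin{equation}\label{eq:qss}
 \exists x\in\{0,1\}^n\quad\forall y\in\{0,1\}^{n'}:\qquad \alpha\cdot x+\beta\cdot y\ne\theta.
\end{equation}
We first express it by zero-sum sets of fixed cardinalities, using the standard positional encoding of vectors as integers.

\begin{lemma}[Zero-sum form]\label{lem:zero}
From an instance of \eqref{eq:qss} one can compute in polynomial time an even integer $t$ with $2\le t\le n+n'+2$, a set $I_0$ with integer codes $c_i$, and an element $p\in I_0$ with the following properties. Call a subset of $I_0$ \emph{null} if its codes sum to zero.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Null $2t$-sets exist, and each of them contains $p$.
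\item If \eqref{eq:qss} is true, some null $2t$-set has no nonempty proper null subset.
\item If \eqref{eq:qss} is false, every null $2t$-set has a null $t$-subset containing $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use vector codes and classify the null sets by two distinguished elements. Append a zero to $\beta$ if necessary so that $t=n+n'+1$ is even. Take distinct unit vectors $\mathbf v_i,\bar{\mathbf v}_i$ for $1\le i\le n$, $\mathbf w_j$ for $1\le j\le n'$, and $\mathbf z$. For all $i$, $j$ and $\chi\in\{0,1\}$, the set $I_0$ has the elements
\[
 \xi_i^\chi:\ \mathbf v_i+\chi\alpha_i\mathbf z,\qquad
 \bar\xi_i^\chi:\ \bar{\mathbf v}_i-\chi\alpha_i\mathbf z,\qquad
 \eta_j^\chi:\ \mathbf w_j+\chi\beta_j\mathbf z.
\]
It has two further elements,
\[
 p:\ -\sum_i\mathbf v_i-\sum_j\mathbf w_j-\theta\mathbf z,\qquad
 \bar p:\ -\sum_i\bar{\mathbf v}_i-\sum_j\mathbf w_j+\Bigl(\theta-\sum_j\beta_j\Bigr)\mathbf z.
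\]
To obtain integer codes, replace the unit vectors by the powers $1,\Gamma,\Gamma^2,\dots$, where $\Gamma$ is one more than the sum of the absolute values of all entries of all these vectors. Each coordinate of a subset sum has absolute value less than $\Gamma$. So a subset is null exactly when its vectors sum to zero.

The coordinates other than $\mathbf z$ determine how many members of each pair $\{\xi_i^0,\xi_i^1\}$, $\{\bar\xi_i^0,\bar\xi_i^1\}$ and $\{\eta_j^0,\eta_j^1\}$ a null set contains. A null set with neither $p$ nor $\bar p$ is empty. The other null sets are exactly the following, where $x$, $x'$ and $y$ are binary vectors and the condition comes from the coordinate $\mathbf z$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}\toprule
Members & Condition & Count\\\midrule
$p$, all $\xi_i^{x_i}$, all $\eta_j^{y_j}$ & $\alpha\cdot x+\beta\cdot y=\theta$ & $t$\\
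$\bar p$, all $\bar\xi_i^{x_i}$, all $\eta_j^{1-y_j}$ & $\alpha\cdot x+\beta\cdot y=\theta$ & $t$\\
$p$, $\bar p$, all $\xi_i^{x_i}$, all $\bar\xi_i^{x'_i}$, all $\eta_j^0$ and $\eta_j^1$ & $\alpha\cdot x=\alpha\cdot x'$ & $2t$\\\bottomrule
\end{tabular}
\end{center}
Part (a) follows, since $x'=x$ is always allowed in the last row. For (b), let $x$ satisfy \eqref{eq:qss} and take the last row with $x'=x$. A nonempty proper null subset would come from one of the first two rows with this same $x$, which is impossible. For (c), a null $2t$-set determines a vector $x$ in the last row. Some $y$ has $\alpha\cdot x+\beta\cdot y=\theta$, and the first row gives the required subset.
\end{proof}

\begin{theorem}[Completeness]\label{thm:sigma}
Under the explicit encoding, deciding whether a target is realizable is $\Sigma_2^p$-complete under polynomial-time many-one reductions.
\end{theorem}
\begin{proof}
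Membership is \cite[Theorem~6.3]{CK1}. For hardness we build a pattern with two bends from the data of Lemma~\ref{lem:zero}. Put
\[
 J=6t,\qquad \mu=3t-1,\qquad \varphi(k)=\min\{k,\ \mu,\ \mu+4t-k\}\quad(0\le k\le J-1).
\]
This sequence is nonnegative and has maximum $\mu$. Its slope is $1$ up to $3t-1$, then $0$ up to $4t$, and then $-1$. Let $I=I_0\cup\{g\}$ for a new element $g$, and set
\[
 (\lambda_g,s_g)=(3t,\ \mu),\qquad (\lambda_p,s_p)=(3,\ 3\mu c_p+\mu),\qquad
 (\lambda_i,s_i)=(3,\ 3\mu c_i)\quad(i\in I_0\setminus\{p\}).
\]
The target of this pattern is computable in polynomial time. For $Q\subseteq I$,
\[
 s(Q)=\mu\Bigl(3\sum_{i\in Q\cap I_0}c_i+|Q\cap\{p,g\}|\Bigr),
\]
and consequently
\begin{equation}\label{eq:nonnull}
 Q\cap I_0\text{ is not null}\quad\Longrightarrow\quad s(Q)<0\ \text{ or }\ s(Q)>\mu.
\end{equation}

\emph{The candidates.} Each element of $I_0$ contributes $2$ to $\kappa$, and $g$ contributes the odd number $3t-1$. Thus $\{g\}$ is the only candidate at the bend $3t-1$. A candidate at the bend $4t$ must consist of $2t$ elements of $I_0$. By \eqref{eq:nonnull} and Lemma~\ref{lem:zero}(a), the candidates there are exactly the null $2t$-sets. The weights of the candidates are $3t$ and $6t$, both at most $J$.

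\emph{True instances.} Let $Q^*$ be the set in Lemma~\ref{lem:zero}(b), and put $A=Q^*\cup\{g\}$. Then (C1) holds. For (C2), let $Q\subseteq A$ have weight at most $J$. If $Q\cap I_0$ is not null, \eqref{eq:nonnull} applies. Otherwise $Q$ is $\varnothing$, $\{g\}$ or $Q^*$, since $\lambda(A)=9t>J$. Each of these has $s(Q)=\varphi(\kappa(Q))$. The target is realizable by Proposition~\ref{prop:complete}.

\emph{False instances.} Let $Q'$ be any candidate at $4t$. By Lemma~\ref{lem:zero}(c), it has a null $t$-subset $T'$ containing $p$. Then $\lambda(T')=3t=\lambda_g$, $s(T')=\mu=s_g$ and $|T'|>1$. So $\{g\}$ clashes with $Q'$. The target is unrealizable by Proposition~\ref{prop:necessary}.
\end{proof}

\quantifierbox{A realization chooses $x$ by deciding which items to omit at the second bend. A vector $y$ with $\alpha\cdot x+\beta\cdot y=\theta$ gives a trade between the attaining sets at the two bends. Sizes can be found precisely when some choice of $x$ admits no such trade.}

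\subsection{Polynomially bounded entries}
The proof above uses two bends and large offsets. With one bend for each variable and each clause of a formula, small offsets suffice for NP-hardness.

\begin{theorem}[Strong NP-hardness]\label{thm:strong}
Realizability is NP-hard for integer targets whose entries are written in unary.
\end{theorem}
\begin{proof}
We reduce from satisfiability, so that a clash occurs when a clause selects a false literal. Let the formula have $n\ge1$ variables and $q\ge1$ nonempty clauses. Put
\[
 W=(n+q)^2+8,\qquad J=3W+q+n+3,
\]
and define $\varphi$ by $\varphi(0)=0$ and
\[
 \varphi(k)-\varphi(k-1)=\max\bigl\{-n,\ \min\{q,\ 3W+q+1-k\}\bigr\}\qquad(1\le k\le J-1).
\]
The sequence is concave, and it is nonnegative because $\varphi(J-1)\ge3W-n(n+1)>0$. Its bends are
\[
 k_j=3W+j\quad(1\le j\le q),\qquad k'_v=3W+q+v\quad(1\le v\le n),
\]
and they satisfy
\begin{equation}\label{eq:sides}
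 \varphi(k_j-1)<\varphi(k_j),\qquad \varphi(k'_v+1)<\varphi(k'_v).
\end{equation}

Assign to the $2n$ literals $\ell$ the first $2n$ positive odd multiples of four, denoted $\nu_\ell$. The set $I$ has one element $o$, three elements $f_\ell,\bar f_\ell,g_\ell$ for each literal $\ell$, and an element $\bar g_{j,\ell}$ for each literal $\ell$ of each clause $j$. In the following table, $v$ is the variable of $\ell$. The offset of an element is $4\mu$ times its code, plus its correction.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}\toprule
Element & Weight & Code & Correction\\\midrule
$o$ & $W$ & $-1$ & $0$\\
$f_\ell$ & $W$ & $\nu_\ell+1$ & $0$\\
$g_\ell$ & $2W$ & $\nu_\ell$ & $0$\\
$\bar f_\ell$ & $k'_v+3-2W$ & $-\nu_\ell$ & $\varphi(k'_v)$\\
$\bar g_{j,\ell}$ & $k_j+2-2W$ & $-\nu_\ell$ & $\varphi(k_j)$\\\bottomrule
\end{tabular}
\end{center}
All weights lie between $W$ and $J$. All numbers in the pattern, and hence all entries of its doubled target, are bounded by a polynomial in $n+q$.

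\emph{The candidates.} Candidates, and the sets tested in (C2), have $\kappa(Q)\le J-1<4(W-1)$. They therefore have at most three elements, and their corrections total between $0$ and $3\mu$. If such a set has nonzero total code, then $s(Q)<0$ or $s(Q)>\mu$. It is not a candidate, and it meets the requirement of (C2).

Now let $Q$ have one, two or three elements and total code zero. Modulo four, its code is the number of elements $f_\ell$ in $Q$ minus $|Q\cap\{o\}|$. This difference lies between $-1$ and $3$, so it is zero. In particular $Q\ne\{o\}$, and the terms $\pm\nu_\ell$ cancel. They are odd multiples of four, so there are exactly two of them, with the same literal and opposite signs. This leaves four kinds of set.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lllll@{}}\toprule
$Q$ & $\{g_\ell,\bar g_{j,\ell}\}$ & $\{o,f_\ell,\bar f_\ell\}$ & $\{o,f_\ell,\bar g_{j,\ell}\}$ & $\{g_\ell,\bar f_\ell\}$\\\midrule
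$\kappa(Q)$ & $k_j$ & $k'_v$ & $k_j-1$ & $k'_v+1$\\
$s(Q)$ & $\varphi(k_j)$ & $\varphi(k'_v)$ & $\varphi(k_j)$ & $\varphi(k'_v)$\\\bottomrule
\end{tabular}
\end{center}
By \eqref{eq:sides}, the last two kinds are not candidates. So the candidates at $k_j$ are the sets $\{g_\ell,\bar g_{j,\ell}\}$ for the literals of clause $j$. The candidates at $k'_v$ are the sets $\{o,f_\ell,\bar f_\ell\}$ for the two literals of $v$. Their weights $k_j+2$ and $k'_v+3$ are at most $J$.

\emph{A satisfying assignment gives a realization.} Let $A$ contain $o$, the elements $f_\ell$ and $\bar f_\ell$ for all false literals, and the elements $g_\ell$ and $\bar g_{j,\ell}$ for all true literals. Each variable has a false literal and each clause has a true one, so (C1) holds. No set of the last two kinds lies in $A$, so (C2) holds. Proposition~\ref{prop:complete} applies.

\emph{A realization gives a satisfying assignment.} Choose candidates as in Proposition~\ref{prop:necessary}. For each variable $v$, make the literal of the candidate at $k'_v$ false. Let $\{g_\ell,\bar g_{j,\ell}\}$ be the candidate at $k_j$. If $\ell$ were false, then $\{o,f_\ell,\bar f_\ell\}$ would also have been chosen. The subsets $T=\{g_\ell\}$ and $T'=\{o,f_\ell\}$ both have weight $2W$ and offset $4\mu\nu_\ell$. With \eqref{eq:sides}, this is a clash. Hence every clause contains a true literal.
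\end{proof}

\subsection{Restricted targets and consequences}
\begin{corollary}[Hard restricted targets]\label{cor:restricted}
Fix a rational $\varepsilon\in(0,1]$. The lower bounds of Theorems~\ref{thm:sigma} and~\ref{thm:strong} hold for integer targets with all of the following properties:
\begin{enumerate}[label=\textup{(\roman*)}]
\item the largest slope of the two hulls is at most $1+\varepsilon$ times the smallest;
\item $b_r<b_w$, and $\rho_m\le h_m$ for every $m\le b_r$;
\item the target is exchange-consistent, and in particular satisfies EC;
\item the answer is the same uncapped and at every cap $K\ge b_w$.
\end{enumerate}
In particular, the capped problem is $\Sigma_2^p$-complete, already for $K=b_w$.
\end{corollary}
\begin{proof}
We enlarge $\gamma$ and inspect the two reductions. Take $\gamma=3\delta+\lceil(J+4)\delta/\varepsilon\rceil$, which is at least $(J+7)\delta$. By \eqref{eq:order}, all slopes lie between $\sigma$ and $\sigma+(J+4)\delta\le(1+\varepsilon)\sigma$. This gives (i), and (ii) is visible in \eqref{eq:target}. In both reductions every bend has a candidate of weight at most $J$, whatever the answer. Proposition~\ref{prop:exchange} gives (iii). Propositions~\ref{prop:necessary} and~\ref{prop:complete} cover all caps $K\ge b_w$, which gives (iv). Doubling the values preserves all four properties. The upper bound of \cite[Theorem~6.3]{CK1} includes the capped problem.
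\end{proof}

\begin{corollary}[Limits of characterization and search]\label{cor:consequences}
Unless $\mathrm P=\mathrm{NP}$, realizability has no pseudopolynomial algorithm. Unless $\mathrm{NP}=\mathrm{coNP}$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item realizability is in neither NP nor coNP;
\item no polynomial-time algorithm turns each target into a mixed-integer linear system that is feasible exactly when the target is realizable;
\item there is no polynomial $\pi$ such that every realizable target of encoding length $n$ has a realization with integer sizes and capacities and $D\le\pi(n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first assertion follows from Theorem~\ref{thm:strong}. Part (a) follows from Theorem~\ref{thm:sigma}, since $\Sigma_2^p$ contains both NP and coNP. Part (b) follows from (a), since mixed-integer linear feasibility is in NP.

For (c), we show that such a bound would give an NP certificate. In a realization with $D\le\pi(n)$, keep one attaining set per vertex and delete all other items. Polynomially many items remain. With their sizes and these sets fixed, the permitted value vectors form a nonempty polytope. Its constraint matrix has entries $0,\pm1$, and its right-hand sides are target entries up to sign. It therefore has a vertex of polynomial encoding length, as in \cite[Lemma~6.2]{CK1}. Given that instance, dynamic programming over count and size computes both hulls in polynomial time.
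\end{proof}

\section{Which restrictions remain hard?}\label{sec:open}
Theorem~\ref{thm:sigma} determines the complexity for binary input. For unary input, the bounds are NP-hardness and membership in $\Sigma_2^p$.
\begin{question}
Is realizability in NP when the target is written in unary?
\end{question}
A positive answer would follow if the item values could always be chosen with a polynomially bounded common denominator. The universal subset check could then be done by dynamic programming over count and value.
\begin{question}
Is realizability decidable in polynomial time when only one terminal count is fixed, or when the total number of vertices is fixed?
\end{question}
The answer is yes for $b_w\le3$ and arbitrary $b_r$ \cite[Theorem~A]{CK2}. Our reductions do not reach these regimes, because each distinct value in $P$ uses a vertex of both hulls.

\begin{thebibliography}{9}
\bibitem{BKLPR} P.~Berman, M.~Karpinski, L.~L. Larmore, W.~Plandowski and W.~Rytter.
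On the complexity of pattern matching for highly compressed two-dimensional texts.
\emph{Journal of Computer and System Sciences} 65 (2002), 332--350.

\bibitem{CCLW} A.~Caprara, M.~Carvalho, A.~Lodi and G.~J. Woeginger.
A study on the computational complexity of the bilevel knapsack problem.
\emph{SIAM Journal on Optimization} 24 (2014), 823--838.

\bibitem{CK1} P.~Chaudhary and K.~Khandelwal.
Inverse knapsack at two capacities: which pairs of value--cardinality hulls are realizable?
arXiv:2609.28128, original version, September 2026.

\bibitem{CK2} P.~Chaudhary and K.~Khandelwal.
Inverse knapsack at two capacities and its realizable value-cardinality hull pairs.
arXiv:2609.28128, revised version.

\bibitem{CK3} P.~Chaudhary and K.~Khandelwal.
How large must a common first increment be to make two knapsack hulls realizable?
arXiv:2612.44057.

\bibitem{GW} C.~Gr\"une and L.~Wulf.
Completeness in the polynomial hierarchy for many natural problems in bilevel and robust optimization.
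arXiv:2311.10540.

\bibitem{PI} \emph{On the complexity of partial inverse problems}.
Preprint, arXiv:2612.35701.

\bibitem{RFS} J.~Roland, J.~R. Figueira and Y.~De~Smet.
The inverse $\{0,1\}$-knapsack problem: theory, algorithms and computational experiments.
\emph{Discrete Optimization} 10 (2013), 181--192.

\bibitem{TZ} A.~Taylor and W.~Zwicker.
A characterization of weighted voting.
\emph{Proceedings of the American Mathematical Society} 115 (1992), 1089--1094.
\end{thebibliography}

\end{document}
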